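# Functionals of Gasser–Müller estimators: exact rates for a given number of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A plug-in estimator evaluates a functional once. For every $q$ we find the best convergence rate attainable when the functional is accessible only through $q$ of its values. The functional has a Lipschitz second derivative in the Sobolev space $W_m^2$, $m\ge1$, and a square integrable gradient. The regression function has Hölder smoothness $\beta>2m$. The upper bounds hold for errors with finite variance, and the matching lower bounds for Gaussian errors. With one evaluation, the rate $n^{-1/2}$ requires $\beta\ge2m+1$. As $q$ grows, this threshold tends to $2m+1/4$ without reaching it. For $2m<\beta\le2m+1/4$, the minimax rate is attainable with $c\log\log n$ evaluations if $c>2/\log(1+\frac1{2m})$, and is not attainable if $c$ is below this constant.

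**Key words:** Nonparametric regression, Gasser–Müller estimator, smooth functionals, lower bounds, number of evaluations

## 1. Introduction

For smooth integral functionals involving $m$ derivatives, the limits of estimation are well understood. Bickel and Ritov [3], Birgé and Massart [5], and Laurent [12] showed, for densities of smoothness $\beta$, that the rate $n^{-1/2}$ is attainable when $\beta\ge2m+1/4$. Below this threshold the optimal rate is $n^{-4(\beta-m)/(4\beta+1)}$. General smooth functionals of a signal in white noise are treated in [13]. The estimators in these works are built from the derivatives of the functional.

The plug-in method needs only one value of the functional. Goldstein and Messer [10] proved that an undersmoothed plug-in estimator has the optimal rate for a broad class of functionals, provided the unknown function is smooth enough. Babilua, Nadaraya, and Sokhadze [2] studied the substitution of the Gasser–Müller estimator into a general smooth functional on $W_m^2$; see [1] for integral functionals. Further values of the functional can be used to reduce the bias, by the jackknife [11] or by numerical differentiation [6]. Known impossibility results concern large families of linear functionals [4] and the trade-off between bias and variance [8]. They do not determine what a given number of evaluations can achieve.

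Here we answer this question in the setting of [2]. The observations are
$$Y_i=a(t_i)+\varepsilon_i,\qquad 0\le t_1\le\dots\le t_n\le1,\tag{1}$$
and the Gasser–Müller estimator [9] is obtained by smoothing a step function formed from the $Y_i$.

By a **$q$-point estimator** of $\mathfrak A(a)$ we mean a measurable, possibly randomized, rule of the following kind. It chooses $f_1,\dots,f_q\in W_m^2$ in turn and receives the exact values $\mathfrak A(f_1),\dots,\mathfrak A(f_q)$. Each choice, and the final output, may depend arbitrarily on the data and on the values already received. The rule has no other access to $\mathfrak A$. The estimator of [2] is a 1-point estimator, for any kernel and any data-driven bandwidth chosen without reference to $\mathfrak A$.

Throughout, $m\ge1$, $\beta>2m$, and $\alpha=\beta-m$. For $J\ge1$ and $q\ge2$ put
$$\theta=\frac{2m}{2m+1},\qquad\lambda_{2J}=\theta^{-J},\qquad\lambda_{2J+1}=\frac{4m+2}{4m+1}\,\theta^{-J},$$
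$$\kappa_\infty=\frac{4\beta+1}{4\alpha},\qquad\kappa_q=\kappa_\infty+\frac{\beta-2m}{4\alpha\beta(\lambda_q-1)}.$$
Define $\gamma_q$ by
$$\frac1{\gamma_q}=\begin{cases}\max\{2,\ 1+(2m+1)/\beta\},&q=1,\\ \max\{2,\ \kappa_3,\ (4\kappa_2+2)/5\},&q=3,\\ \max\{2,\ \kappa_q\},&q=2\text{ or }q\ge4.\end{cases}\tag{2}$$

We consider functionals with a Lipschitz second derivative and a square integrable gradient. A combination of Gasser–Müller estimators attains the rate $n^{-\gamma_q}$ with $q$ evaluations (Theorem 2). For Gaussian errors, no $q$-point estimator has a better rate over this class (Theorem 4 and Section 6). In particular, for $2m<\beta\le2m+1/4$ no bounded number of evaluations gives the minimax rate. Theorem 5 shows that the necessary number has order $\log\log n$ and identifies its constant. The lower bounds concern general functionals, as in [2], and make no claim about the subclass of integral functionals.

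The mechanism is as follows. The second derivative of $\mathfrak A$ may couple any two scales $h\ge g$. Ignoring this interaction costs $(hg)^\alpha$, while estimating it costs $1/(nh^{m+1/2}g^m)$. In logarithmic coordinates, the boundary of the set of estimated interactions must therefore run between two straight lines. We prove that $q$ evaluations allow a staircase of only about $q/2$ steps. At the minimax rate the two lines meet, and the number of steps has to grow with $n$.

Truncating a multilinear statistic along a hyperbola is an idea used in [14]. The new points here are the exact number of evaluations it takes and the proof that no other method takes fewer.

## 2. Representation theorem

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_0$ for the scalar product and norm of $L_2[0,1]$, and $\|f\|_m^2=\sum_{p\le m}\|f^{(p)}\|_0^2$. If $p$ is the largest integer less than $\beta$, then $\|f\|_{C^\beta}$ is the sum of the uniform norms of $f,\dots,f^{(p)}$ and the Hölder constant of order $\beta-p$ of $f^{(p)}$. Fix $L\ge1$.

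**Conditions on $a$:**

- (a1) $\|a\|_{C^\beta}\le L$.

**Conditions on $\varepsilon_i$ and $t_i$:**

- (ε1) The errors are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$.
- (t1) $\max_{0\le i\le n}(t_{i+1}-t_i)=O(1/n)$, where $t_0=0$ and $t_{n+1}=1$.

**Conditions on $W$:**

- (w1) The kernel $W\in C^\infty(\mathbb R)$ is supported in $[0,1]$ and has integral 1. Its moments of orders $1,\dots,\lceil\beta\rceil$ vanish.

**Conditions on $\mathfrak A$:**

- (𝔄1) The functional $\mathfrak A:W_m^2\to\mathbb R$ is Borel measurable. On the ball $\|f-a\|_m<1$ it is twice Fréchet differentiable, with $\|\mathfrak A''(f)\|\le L$ and $\|\mathfrak A''(f)-\mathfrak A''(g)\|\le L\|f-g\|_m$.
- (𝔄2) $\mathfrak A'(a)f=\langle\psi,f\rangle$ for some $\psi$ with $\|\psi\|_0\le L$.

Conditions (ε1), (t1), and (w1) are always assumed. The pairs $(a,\mathfrak A)$ satisfying (a1), (𝔄1), and (𝔄2) form the class $\mathcal P(\beta,L)$, and all bounds $O_P$ are uniform over this class. We put $Q=\mathfrak A''(a)$. Our conditions on $\mathfrak A$ are stronger than the first-order smoothness required in [2], so the lower bounds apply to that larger class as well.

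Divide the observations into consecutive blocks of size $2N+2$, discarding an incomplete last block. Except in Section 4, $N=1$. Let $s_l$ be the last design point of block $l$, except that $s_0=0$ and the final $s_l$ equals 1. Define four step functions as follows. On $(s_{l-1},s_l]$, the functions $Z_1$ and $Z_2$ equal the means of the first $N$ and the next $N$ observations of block $l$, while $Z_3$ and $Z_4$ equal the two remaining observations.

The functions $\xi_i=Z_i-a$ are independent. Since $a$ is Lipschitz and the steps have length $O(1/n)$,
$$E\langle f,\xi_i\rangle^2\le Cn^{-1}\|f\|_0^2,\qquad f\in L_2.\tag{3}$$

Take a smooth function $\chi$ equal to 1 on $[0,1/3]$ and to 0 on $[2/3,1]$. For $h\le1/3$ put
$$S_hf(t)=\frac1h\int_0^1\Big[\chi(t)W\Big(\frac{u-t}h\Big)+(1-\chi(t))W\Big(\frac{t-u}h\Big)\Big]f(u)\,du.$$
Then $\hat a_{i,h}=S_hZ_i$ is a Gasser–Müller estimator with a boundary correction. Its error is
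$$e_{i,h}=\hat a_{i,h}-a=b_h+S_h\xi_i,\qquad b_h=S_ha-a.$$
The $p$th derivative in $t$ of the kernel of $S_h$ is bounded by $Ch^{-p-1}\mathbf 1_{\{|t-u|\le h\}}$. This bound and Taylor's formula give
$$\|S_hf\|_p\le Ch^{-p}\|f\|_0,\qquad\|b_h\|_p\le Ch^{\beta-p},\qquad p=0,m.\tag{4}$$

Denote
$$v(h)=\frac1{\sqrt{nh^{2m+1}}},\qquad A(h,g)=\frac1{nh^{m+1/2}g^m}.$$
For $g\le h\le n^{-1/(2\beta+1)}$ and $i\ne i'$ we have
$$E\|e_{i,h}\|_m^2\le Cv(h)^2,\qquad E\big|Q(e_{i,h},e_{i',g})-Q(b_h,b_g)\big|\le CA(h,g).\tag{5}$$
The first bound follows from (3), applied to the derivatives of the kernel, and from $h^\alpha\le v(h)$. The difference in the second bound equals $Q(e_{i,h},S_g\xi_{i'})+Q(S_h\xi_i,b_g)$. Conditioning on $\xi_i$ in the first term and using (3) and (4), we bound its absolute mean by
$$Cn^{-1/2}\big(v(h)g^{-m}+g^\alpha h^{-m}\big)\le CA(h,g).$$

Now let $2\le q\le\log n$ and $J=\lfloor q/2\rfloor$. Take bandwidths
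$$n^{-1/(2m+2)}\le g_1\le\dots\le g_{J+1}\le h_J\le\dots\le h_1\le n^{-1/(2\beta+1)},\tag{6}$$
with $g_{J+1}=h_J$ if $q$ is even. Reading terms with the index $h_0$ as zero, put
$$U_j=e_{1,h_j}-e_{1,h_{j-1}},\qquad V_j=e_{2,g_j}-\tfrac12(e_{2,h_j}+e_{2,h_{j-1}}),\qquad1\le j\le J,$$
$$y_i=\hat a_{i,g_{J+1}}-\hat a_{i,h_J},\qquad u=\frac{y_3+y_4}2,\qquad d=\frac{y_3-y_4}2,\qquad\tau=\Big(\frac{g_{J+1}}{h_J}\Big)^{m+1/2}.$$
Let $\tilde U_J=U_J+\tau d$ and $\tilde V_J=V_J-d/(2\tau)$. For $j<J$ let $\tilde U_j=U_j$ and $\tilde V_j=V_j$. Note that $u=d=0$ for even $q$. Finally, put
$$f=a+\tilde U_1,\qquad w=\tilde V_1-\tfrac12\tilde U_1.$$
The unknown $a$ cancels from $f$, from $w$, and from $\tilde U_j,\tilde V_j$ with $j\ge2$, so these are functions of the data. Consider
$$\Theta=\mathfrak A(f)+\mathfrak A'(f)w+\sum_{j=2}^J\mathfrak A''(f)(\tilde U_j,\tilde V_j)+\tfrac12\mathfrak A''(f)(u,u).$$

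We first approximate $\Theta$ by $q$ values of $\mathfrak A$. Its second-order part equals $\frac12\sum_{i=1}^{q-2}\epsilon_i\mathfrak A''(f)(z_i,z_i)$. Here the $z_i$ are the functions $(\tilde U_j\pm\tilde V_j)/\sqrt2$, $j\ge2$, with signs $\epsilon_i=\pm1$, and, for odd $q$, the function $u$ with sign $+1$. With $\delta=n^{-5}$, define the $q$-point estimator
$$T_n=\mathfrak A(f)+\sum_{i=1}^{q-2}\epsilon_i\frac{\mathfrak A(f+\delta z_i)-\mathfrak A(f)}{\delta^2}+\frac{\mathfrak A\big(f+\delta^3w-\delta^2\sum_i\epsilon_iz_i\big)-\mathfrak A(f)}{\delta^3}.\tag{7}$$
Since $\tau v(g_{J+1})=v(h_J)$, formulas (5) and (6) give
$$\|f-a\|_m=O_P(v(h_1))=O_P(g_1^{1/2}),\qquad\|w\|_m+\sum_i\|z_i\|_m=O_P(q\sqrt n).\tag{8}$$
Hence, with probability tending to one, all points in (7) lie in the ball of (𝔄1). Taylor's formula at $f$ then gives $T_n-\Theta=O_P(\delta q^3n^{3/2})=O_P(1/n)$.

Next, replace $\mathfrak A$ in $\Theta$ by its second-order Taylor polynomial at $a$. The change is at most
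$$C\|\tilde U_1\|_m\Big(\|\tilde U_1\|_m^2+\sum_{j=1}^J\|\tilde U_j\|_m\|\tilde V_j\|_m+\|u\|_m^2\Big).$$
The bracket has mean at most $C\sum_jv(h_j)v(g_j)+Cv(g_{J+1})^2$, and $v(h)v(g)=g^{-1/2}A(h,g)$. By (8), the change is therefore
$$O_P\Big(\sum_jA(h_j,g_j)+A(g_{J+1},g_{J+1})\Big).\tag{9}$$
After this replacement, $\Theta-\mathfrak A(a)$ becomes
$$\langle\psi,\tilde V_1+\tfrac12\tilde U_1\rangle+\sum_{j=1}^JQ(U_j,V_j)+\tfrac12Q(y_3,y_4)+\tau Q(d,V_J)-\frac{Q(U_J,d)}{2\tau}.\tag{10}$$

Expand the quadratic terms in the errors $e_{i,h}$ and apply (5). In the last two terms the deterministic parts cancel. Their absolute means are therefore at most
$$C\tau A(g_{J+1},g_J)=CA(h_J,g_J)\quad\text{and}\quad C\tau^{-1}A(h_J,g_{J+1})=CA(g_{J+1},g_{J+1}).$$
Up to an error of order (9), the other quadratic terms sum to
$$\sum_{j=1}^JQ(b_{h_j}-b_{h_{j-1}},b_{g_j})-\tfrac12Q(b_{h_J},b_{h_J})+\tfrac12Q(b_{g_{J+1}}-b_{h_J},b_{g_{J+1}}-b_{h_J}).$$
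The terms $Q(b_{h_J},b_{h_J})$ cancel, and by (4) the rest is $O\big(\sum_{j\le J}(h_jg_{j+1})^\alpha\big)$.

For $q\ne3$, the linear term of (10) equals $\langle\psi,b_{g_1}\rangle+\mathcal L_n$, where
$$\mathcal L_n=\big\langle\psi,\ S_{g_1}\xi_2+\tfrac12S_{h_1}(\xi_1-\xi_2)\big\rangle=O_P(n^{-1/2}).$$
For $q=3$ it also contains $\frac12(\tau-\tau^{-1})\langle\psi,d\rangle=O_P(1/(\tau\sqrt n))$. We have proved the following.

**Theorem 1** *For $2\le q\le\log n$ and bandwidths as in (6), the estimator (7) satisfies $T_n-\mathfrak A(a)=\mathcal L_n+O_P(R_n)$ on $\mathcal P(\beta,L)$, where*
$$R_n=g_1^\beta+\sum_{j=1}^J\big[A(h_j,g_j)+(h_jg_{j+1})^\alpha\big]+A(g_{J+1},g_{J+1})+\frac{\mathbf 1_{\{q=3\}}}{\tau\sqrt n}.$$

For $q=1$ we use undersmoothing, as in [10]. Take $T_n=\mathfrak A\big(\frac12(\hat a_{1,g_1}+\hat a_{2,g_1})\big)$ and put $h_1=g_1$ in $\mathcal L_n$. For $g_1$ in the range (6), a first-order expansion and (5) give the same representation with
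$$R_n=g_1^\beta+v(g_1)^2.\tag{11}$$

## 3. Convergence rate

For $q=2$ and $q\ge4$, let $\beta_q$ be the larger root of
$$(\lambda_q-1)\,\beta\,(4\beta-8m-1)=\beta-2m.\tag{12}$$
Put $\beta_1=2m+1$ and $\beta_3=\beta_2$. The left side of (12) is smaller than the right side on $[2m,2m+1/4]$. It follows from (2) that
$$\beta_q>2m+\tfrac14,\qquad\text{and}\qquad\gamma_q=\tfrac12\iff\beta\ge\beta_q.$$

The same exponents will define the bandwidths and the least favorable functions. For $\max\{2,\kappa_\infty\}\le1/\gamma\le\kappa_2$ put
$$k=\frac\gamma{2\alpha},\qquad\Delta=1-\gamma\kappa_\infty,\qquad D_0=\frac\gamma\beta-k,\qquad D_j=\theta^j(D_0+2\Delta)-2\Delta.$$
Here $\Delta\ge0$, $D_0>0$, and the sequence $D_j$ decreases.

**Lemma 1** *These numbers have the following properties.*

1. *$(m+\frac12)(k-D_j)+m(k+D_{j-1})=1-\gamma$ for all $j\ge1$.*
2. *$k-D_1\ge\frac1{2\beta+1}+c$ with $c=c(m,\beta)>0$, and $\alpha(k-D_1)\ge m(k+D_0)$.*
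3. *If $1/\gamma=\kappa_{2J}$, then $D_J=0$. If $\kappa_{2J+1}\le1/\gamma\le\kappa_{2J}$, then $D_J\ge0$ and $(2m+\frac12)(k+D_J)\le1-\gamma$. The last inequality is an equality for $1/\gamma=\kappa_{2J+1}$.*
4. *If $1/\gamma\ge(4\kappa_2+2)/5$, then $(m+\frac12)(k+D_1)+m(k+D_0)\le\frac32-2\gamma$. Equality in the assumption gives equality in the conclusion.*

**Proof** Part 1 follows from $(2m+\frac12)k=1-\gamma-\Delta$ and $(m+\frac12)\theta=m$.

By part 1 and $\gamma\le\min\{1/2,1/\kappa_\infty\}$,
$$\Big(m+\frac12\Big)\Big(k-D_1-\frac1{2\beta+1}\Big)\ge\frac\alpha{2\beta}+\frac\alpha{2\beta+1}-\frac{4\alpha}{4\beta+1}>0.$$
Also $\alpha(k-D_1)\ge\alpha(k-D_0)=m\gamma/\beta$. This proves part 2.

The inequality $1/\gamma\ge\kappa_q$ is equivalent to $D_0+2\Delta\le2\lambda_q\Delta$, with simultaneous equality. It reads $D_J\le0$ for $q=2J$, and $(2m+\frac12)D_J\le\Delta$ for $q=2J+1$. This proves part 3.

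Finally,
$$\kappa_2=1+\frac{2m+1}{4\alpha}+\frac m\beta<2+\frac1{2\beta}.\tag{13}$$
By part 1 and the equality in (13), the left side of the conclusion of part 4 equals $(2\kappa_2-1)\gamma-1$. Part 4 follows. □

**Theorem 2** *Let $m\ge1$ and $\beta>2m$. For every fixed $q\ge1$ there are $q$-point estimators such that*
$$T_n-\mathfrak A(a)=O_P(n^{-\gamma_q})$$
*uniformly over $\mathcal P(\beta,L)$.*

**Proof** For $\beta>\beta_q$ we have $\mathcal P(\beta,L)\subset\mathcal P(\beta_q,CL)$, so we may assume $\beta\le\beta_q$. Put $\gamma=\gamma_q$ and $\rho=n^{-\gamma}$. For $q=1$, take $g_1=n^{-1/(\beta+2m+1)}$ in (11).

For $q\ge2$ take
$$h_j=n^{-(k-D_j)},\qquad g_j=n^{-(k+D_{j-1})}.$$
Parts 2 and 3 of Lemma 1, together with $\gamma/\beta\le1/(2m+2)$, give (6). We have
$$g_1^\beta=(h_jg_{j+1})^\alpha=A(h_j,g_j)=\rho,\qquad A(g_{J+1},g_{J+1})\le\rho.$$
For $q=3$, part 4 gives $\tau^{-1}=A(g_2,g_1)/\rho\le\rho\sqrt n$. Thus $R_n=O(\rho)$ in Theorem 1. □

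## 4. Central limit theorem

Let $t_i=i/n$ and $\beta>\beta_q$. Since $\beta_3=\beta_2$, we may assume $q\ne3$. Take the bandwidths of Theorem 2 for the smoothness $\beta_q$, and multiply all of them by $n^\epsilon$. For small $\epsilon>0$, condition (6) still holds and $R_n=O(n^{-1/2-c})$ for some $c>0$. Indeed, the noise terms gain a power of $n$ from the larger bandwidths, and the bias terms gain one from $\beta>\beta_q$.

Choose $N=\lceil\log n\rceil$. The bound (3) is unchanged for $i=1,2$ and acquires a factor $N$ for $i=3,4$. This multiplies the remainder by at most a power of $\log n$.

The adjoint $S_h^*\psi$ is the sum of the convolutions of $\chi\psi$ and $(1-\chi)\psi$ with approximate identities, so it tends to $\psi$ in $L_2$. By (3),
$$T_n-\mathfrak A(a)=\tfrac12\langle\psi,\xi_1+\xi_2\rangle+o_P(n^{-1/2})=\sum_ip_i\varepsilon_i+o_P(n^{-1/2}).$$
Here $p_i=(2N)^{-1}\int_{s_{l-1}}^{s_l}\psi$ for the first $2N$ indices of block $l$, and $p_i=0$ otherwise. All steps but the last have length $(2N+2)/n$, and the last is at most twice as long. Therefore $n\sum p_i^2\to\|\psi\|_0^2$ and $n\max p_i^2\to0$. Lindeberg's theorem now gives the following result.

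**Theorem 3** *Let $t_i=i/n$ and $\beta>\beta_q$. There are $q$-point estimators such that, for every pair in $\mathcal P(\beta,L)$,*
$$\sqrt n\,\big(T_n-\mathfrak A(a)\big)\xrightarrow{d}N\big(0,\sigma^2\|\psi\|_0^2\big).$$

## 5. Lower bound

In this section the errors are Gaussian.

**Theorem 4** *Let $m\ge1$, $\beta>2m$, and $\rho_n=n^{-\gamma_{q_n}}$, where $1\le q_n\le\log n$ and $n\rho_n^2\ge\log n$ for large $n$. Let $r_n>0$ satisfy $q_n^Cr_n/\rho_n\to0$ for every $C$. Then for every sequence of $q_n$-point estimators there is a pair $(a,\mathfrak A)\in\mathcal P(\beta,1)$, not depending on $n$, such that*
$$\liminf_{n\to\infty}P\big\{|T_n-\mathfrak A(a)|\le r_n\big\}=0.$$
*The functional is a polynomial of degree at most two and has a square integrable gradient at every point of $C^\beta$. In particular, the conclusion holds for fixed $q$, $2m<\beta<\beta_q$, and any $r_n=o(n^{-\gamma_q})$.*

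We shall draw $\mathfrak A$ from a Gaussian distribution that depends on $a$. Its exact values then carry information about $a$, and the next lemma limits this information. The conditioning argument is standard in information-based complexity [15].

**Lemma 2** *Let $X\sim N(0,\Sigma)$ in dimension at least $q$, with $s^2I\le\Sigma\le S^2I$ and $s>0$. Suppose a deterministic rule observes $v_1^TX,\dots,v_q^TX$, each $v_\nu$ being chosen from the earlier answers.*

1. *Given the answers, $v^TX$ is normal with variance $\min_c|\Sigma^{1/2}(v-\sum_\nu c_\nu v_\nu)|^2$.*
2. *The probability of an event determined by the answers is at most $(S/s)^q$ times its probability under $N(0,S^2I)$.*

**Proof** Given the earlier answers, the next vector is fixed. Successive Gaussian conditioning therefore gives the same formulas as for nonadaptive vectors, which proves part 1.

For part 2, orthonormalize the vectors as they are chosen, and replace a redundant one by a new orthogonal unit vector. The original answers are functions of the new ones. The density of the new answers at $y\in\mathbb R^q$ is the density of $N(0,O^T\Sigma O)$ at $y$, where $O=O(y)$ has orthonormal columns. It is at most $(2\pi s^2)^{-q/2}\exp(-|y|^2/(2S^2))$, which is $(S/s)^q$ times the density for $\Sigma=S^2I$. □

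For a polynomial functional of degree at most two, put
$$\mathcal N(\mathfrak A)=|\mathfrak A(0)|+\|\mathfrak A''\|+\sup\big\{|\mathfrak A'(f)g|:\ \|f\|_{C^\beta}\le1,\ g\in W_m^2,\ \|g\|_0\le1\big\}.$$

**Lemma 3** *Let $q=q_n$ and $\rho=\rho_n$ be as in Theorem 4. Fix an interval $I\subset[0,1]$ and $\delta>0$. There is a constant $C$ such that, for all large $n$, some random pair $(a,\mathfrak A)$ has the following properties.*

1. *The function $a$ is supported in $I$, and $\|a\|_{C^\beta}\le\delta$.*
2. *$\mathfrak A(f)$ is a polynomial of degree at most two depending only on $f|_I$, and $E\mathcal N(\mathfrak A)\le\delta$.*
3. *For every $q$-point estimator $T$ and every $r>0$,*
$$P\{|T-\mathfrak A(a)|\le r\}\le Cq^Cr/\rho+q/n.$$

**Proof** We write $X\preceq Y$ if $X\le Cq^CY$, where $C$ does not depend on $n$ or $q$. By conditioning on its randomization, we may assume that $T$ is deterministic. Put $\gamma=\gamma_q$. Our assumptions imply $\gamma<1/2$.

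*Step 1: the scales.* For $q=1$ put $\zeta_1=\gamma/\beta$. For $q\ge2$ and $J=\lfloor q/2\rfloor$ put
$$\zeta_j=k-D_j\quad(1\le j\le J),\qquad\zeta_{q-j}=k+D_j\quad(0\le j\le J).$$
For even $q$ the two definitions of $\zeta_J$ agree. Let
$$K_i=\lceil n^{\zeta_i}\rceil,\qquad A_{ij}=\frac{K_i^{m+1/2}K_j^m}n\quad(i\le j),\qquad H_i=\frac{K_i^{2m+1}}n.$$
By Lemma 1, or directly if $q=1$, the $K_i$ are nondecreasing and
$$\rho K_q^\beta\le C,\qquad K_q^m\le CK_1^\alpha,\qquad nK_1^{-2\beta-1}\le n^{-c},\qquad\rho(K_iK_j)^\alpha\le C\ \text{ for }i+j\le q.\tag{14}$$
If $q\ge2$ and $1/\gamma=\kappa_q$, then also
$$A_{ij}\ge\rho\quad\text{for }i+j>q.\tag{15}$$
For $i+j=q+1$ this follows from parts 1 and 3 of Lemma 1, and in general it follows by monotonicity.

*Step 2: the regression function.* Fix $\phi\in C_c^\infty(0,1)$ with $\|\phi\|_0=1$, orthogonal to polynomials of degree at most $\lceil\beta\rceil$. Divide $I$ into $q$ equal parts, and divide the $i$th part into $K_i$ cells of length $w_i=|I|/(qK_i)$. Let $\phi_{il}$ be the $L_2$-normalized copy of $\phi$ on the $l$th cell. With independent symmetric signs $\omega_{il}$, put
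$$a=\sum_{i=1}^qa_i,\qquad a_i=c_0w_i^{\beta+1/2}\sum_{l=1}^{K_i}\omega_{il}\phi_{il}.$$
The supports are disjoint, so property 1 holds for a small constant $c_0$.

Define
$$x_i(f)=\sqrt{n/K_i}\,\big(\langle f,\phi_{il}\rangle\big)_{l\le K_i},\qquad\mu_i=|x_i(a)|^2=c_0^2nw_i^{2\beta+1},$$
$$u_i=\frac{\omega_i}{\sqrt{\mu_iK_i}},\qquad\ell_i(f)=u_i^Tx_i(f),\qquad\ell_0(f)=1.$$
Then $\ell_i(a)=1$ for all $i$. By (14) and $n\rho^2\ge\log n$,
$$\mu_i\le Cn^{-c},\qquad c\log n\le nK_i^{-2\beta}\preceq\mu_iK_i.\tag{16}$$
Bessel's inequality, $m$ integrations by parts, and Taylor's formula give, respectively, the three bounds in
$$|x_i(f)|\le C\sqrt{n/K_i}\,\min\big\{\|f\|_0,\ K_i^{-m}\|f\|_m,\ K_i^{-\beta}\|f\|_{C^\beta}\big\}.\tag{17}$$
Consequently, for $i\ge1$,
$$|\ell_i(f)|\preceq\min\big\{K_i^\beta\|f\|_0,\ K_i^\alpha\|f\|_m,\ \|f\|_{C^\beta}\big\}.\tag{18}$$

*Step 3: the functional.* Let $\Psi(f)$ list all monomials of degree at most two in the coordinates of $x_1(f),\dots,x_q(f)$. Let $\Phi(f)$ be the vector with the blocks
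$$\rho\,\ell_i\ell_j\ \ (0\le i\le j,\ i+j\le q),\qquad A_{ij}\,x_ix_j^T\ \ (1\le i\le j\le q),$$
$$H_i|x_i|^2\ \text{ and }\ n^{-1/2}x_i\ \ (1\le i\le q),\qquad n^{-4}\Psi.$$
Put $\mathfrak A(f)=\varsigma\,G^T\Phi(f)$, where $G$ is an independent standard Gaussian vector and $\varsigma>0$ is chosen below.

Each block contributes $\preceq1$ to $E\mathcal N(G^T\Phi)$:

- For $\rho\ell_i\ell_j$, this follows from (14) and (18).
- For $A_{ij}x_ix_j^T$, recall that a $K_i\times K_j$ standard Gaussian matrix has expected operator norm at most $\sqrt{K_i}+\sqrt{K_j}$ [7]. By (17), the second derivative contributes at most $C$, and the gradient at most $CK_1^{-\alpha}K_q^m\le C$.
- For $H_i|x_i|^2$, the corresponding bounds are $C$ and $CK_i^{m-\alpha}\le C$.
- For $n^{-1/2}x_i$, use the first bound in (17).
- The vector $\Psi$ has at most $n^2$ entries, each with $\mathcal N\le Cn$.

Thus property 2 holds with some deterministic $\varsigma$ satisfying $1\preceq\varsigma$.

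Given the signs, $\mathfrak A=X^T\Psi$ with a centered Gaussian vector $X$. Its covariance satisfies
$$\varsigma^2n^{-8}I\le\Sigma\le\varsigma^2n^2I.\tag{19}$$
The lower bound comes from the last block. For the upper bound, note that $|u_i|^2\preceq K_i$ and $A_{ij},H_i\le1$ for large $n$. Hence $\varsigma^{-2}\operatorname{tr}\Sigma\preceq K_q^2\le4\sqrt n$.

*Step 4: the evaluation points have little correlation with the signs.* Let $f_1,\dots,f_q$ be the points chosen by $T$, and let $P_i$ be the orthogonal projection onto the span of $x_i(f_1),\dots,x_i(f_q)$. We claim that, with probability at least $1-q/n$,
$$|P_iu_i|\preceq1,\qquad i=1,\dots,q.\tag{20}$$
This is a form of the trade-off between bias and variance (compare [8]).

Fix $i$. Consider an auxiliary experiment in which the regression function is $a-a_i$ and $X\sim N(0,\varsigma^2n^2I)$ is independent of everything else. There $\omega_i$ is independent of $P_i$. Hoeffding's inequality, applied to an orthonormal basis of the range of $P_i$, bounds the probability of $\{|P_i\omega_i|^2>qy\}$ by $2qe^{-y/2}$.

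Given the signs, the likelihood ratio of the true data to the auxiliary data has second moment
$$\exp\Big(\sigma^{-2}\sum_la_i(t_l)^2\Big)\le\exp(CnK_i^{-2\beta}).$$
By part 2 of Lemma 2, (19), and the Cauchy–Schwarz inequality, in the true experiment
$$P\{|P_i\omega_i|^2>qy\}\le n^{5q}\exp(CnK_i^{-2\beta})\sqrt{2q}\,e^{-y/4}.$$
By (16), the choice $y=C'qnK_i^{-2\beta}$ with large $C'$ makes this at most $1/n$. This proves (20).

*Step 5: a rank bound.* We show that, whenever (20) holds,
$$\min_{c\in\mathbb R^q}\Big|\Phi(a)-\sum_\nu c_\nu\Phi(f_\nu)\Big|\ge\frac\rho{Cq^C}.\tag{21}$$
Suppose that the norm is at most $\eta\rho$ for some $c$. Put
$$B(F,F')=\sum_\nu c_\nu F(f_\nu)F'(f_\nu),\qquad M_{ij}=\sum_\nu c_\nu x_i(f_\nu)x_j(f_\nu)^T.$$
The bilinear form $B$ has rank at most $q$. The first four kinds of blocks of $\Phi$ give
$$|B(\ell_i,\ell_j)-1|\le\eta\ \ (i+j\le q),\qquad\|M_{ij}\|\le\sqrt{\mu_i\mu_j}+\eta\rho/A_{ij},\tag{22}$$
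$$|\operatorname{tr}M_{ii}|\le\mu_i+\eta\rho/H_i,\qquad\Big|\sum_\nu c_\nu x_i(f_\nu)\Big|\le\sqrt{\mu_i}+\eta\rho\sqrt n.\tag{23}$$
Moreover, by (20),
$$|B(\ell_i,\ell_j)|=|(P_iu_i)^TM_{ij}P_ju_j|\preceq\|M_{ij}\|,\qquad1\le i\le j\le q.\tag{24}$$

Suppose first that $q\ge2$ and $1/\gamma=\kappa_q$. By (15), (16), (22), and (24), every entry of $(B(\ell_i,\ell_j))_{i,j=0}^q$ differs by $\preceq\eta+n^{-c}$ from the corresponding entry of
$$B^0=\big(\mathbf 1_{\{i+j\le q\}}\big)_{i,j=0}^q.$$
The same holds for $q=1$ by (23), since then $\|M_{11}\|=|\operatorname{tr}M_{11}|$ and $H_1\ge\rho$.

The matrix $B^0$ forms partial sums, so its inverse forms differences and has norm at most 2. Any matrix whose entries are within $1/(4q+4)$ of those of $B^0$ therefore has rank $q+1$. This is impossible for $B$. Since $q\le\log n$, we obtain (21).

It remains to consider $q=3$ and $1/\gamma=(4\kappa_2+2)/5$. If (21) fails, then (20) and (22)–(24) hold along a sequence with $n\to\infty$ and $\eta\to0$. Put $R=\rho\sqrt n\ge1$. Lemma 1 gives
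$$A_{13}\ge\rho,\qquad A_{22}\le C\rho,\qquad A_{23}\ge R\rho,\qquad A_{33}\ge A_{23}^2/A_{22}\ge cR^2\rho.$$
Also $H_2\ge\rho$, because $\zeta_2\ge k\ge1/(2\beta+1)$. By (13), $R^2\mu_3\le Cn^{2-4\gamma-\gamma/\beta}\to0$.

Apart from the entry $b=B(\ell_2,\ell_2)$, the matrix of $B$ on $\ell_0,\dots,\ell_3$ differs by $o(1)$ from
$$\begin{pmatrix}1&1&1&1\\1&1&1&0\\1&1&b&0\\1&0&0&0\end{pmatrix}.$$
Its determinant is $1+o(1)-(1+o(1))b$ and must vanish, so $b\to1$. By (20), $M_{22}$ has a positive eigenvalue bounded away from zero. Its rank is at most 3 and its trace tends to zero by (23). Hence it also has a negative eigenvalue bounded away from zero.

Let $e_\pm$ be the corresponding unit eigenvectors, and put $F_\pm=e_\pm^Tx_2$. The matrix of $B$ on $F_+,F_-$ is diagonal and has a bounded inverse. From (20) and (22)–(24),
$$B(F_\pm,\ell_0)=o(R),\qquad B(F_\pm,\ell_3)=o(R^{-1}),\qquad B(\ell_3,\ell_3)=o(R^{-2}).$$
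In the matrix of $B$ on $F_+,F_-,\ell_0,\ell_3$, the Schur complement of this diagonal block is therefore
$$\begin{pmatrix}1+o(R^2)&1+o(1)\\1+o(1)&o(R^{-2})\end{pmatrix}.$$
Its determinant tends to $-1$. Thus $B$ has rank at least 4, a contradiction. This proves (21) in all cases.

*Step 6: conclusion.* Condition on the signs, the data, and the $q$ answers. They determine both $T$ and the event (20). By part 1 of Lemma 2 and (21), on this event $\mathfrak A(a)$ is conditionally normal with standard deviation at least $\varsigma\rho/(Cq^C)$. Bounding the normal density by its maximum gives property 3. □

**Proof of Theorem 4** Take disjoint intervals $I_\nu$ and put $\delta_\nu=2^{-\nu-1}$, $\nu\ge1$. Choose increasing $n_\nu$ so that the bound of Lemma 3 for $I_\nu$, $\delta_\nu$, and $r=r_{n_\nu}$ is at most $2^{-\nu}$. Draw the corresponding pairs $(a^{[\nu]},\mathfrak A^{[\nu]})$ independently, and put
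$$a=\sum_\nu a^{[\nu]},\qquad\mathfrak A=\sum_\nu\mathfrak A^{[\nu]}.$$
We have $\|a\|_{C^\beta}\le1$ and $E\sum_\nu\mathcal N(\mathfrak A^{[\nu]})\le1/2$. Hence the second series converges almost surely. With probability at least $1/2$ we have $\mathcal N(\mathfrak A)\le1$, and then $(a,\mathfrak A)\in\mathcal P(\beta,1)$.

Since the intervals are disjoint, $\mathfrak A(a)=\sum_\nu\mathfrak A^{[\nu]}(a^{[\nu]})$. Condition on all pairs except the $\nu$th. Their contributions to the data, to the answers, and to $\mathfrak A(a)$ are then known. Thus $T_{n_\nu}$ induces a $q_{n_\nu}$-point estimator for the $\nu$th pair, with the same error.

By Lemma 3, the variables
$$\pi_\nu=P\big\{|T_{n_\nu}-\mathfrak A(a)|\le r_{n_\nu}\ \big|\ a,\mathfrak A\big\}$$
satisfy $E\pi_\nu\le2^{-\nu}$. Hence $\pi_\nu\to0$ almost surely. Any realization with this property and with $\mathcal N(\mathfrak A)\le1$ is the required pair. □

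## 6. Three examples

(a) Consider functionals on $W_1^2$. For Gaussian errors, Theorems 2 and 4 give the following least smoothness at which $q$ evaluations yield the rate $n^{-1/2}$ (rounded to four decimals).

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 | limit |
|---|---|---|---|---|---|---|---|
| $\beta_q$ | 3 | 2.3187 | 2.3187 | 2.2741 | 2.2673 | 2.2622 | 2.25 |

Here $\beta_2=(11+\sqrt{57})/8$. A third evaluation improves the rate for $2<\beta<\beta_2$, but it does not move the threshold. For general $m$, equation (12) gives
$$\beta_q-\Big(2m+\frac14\Big)\sim\frac1{4(8m+1)\lambda_q},\qquad q\to\infty.$$

(b) Let $\mathfrak A(f)=\frac12\|f^{(m)}\|_0^2$ and $2m<\beta\le2m+1/4$, with Gaussian errors. The classical argument of [3, 5] shows that the rate $n^{-1/\kappa_\infty}$ cannot be improved even when the functional is known. We recall it for our design.

Put $K=\lceil n^{2/(4\beta+1)}\rceil$ and divide $[0,1]$ into $2K$ equal cells. Keep $K$ cells whose interiors contain at most $n/K$ design points each, and let $\phi_l$ be the normalized copies of $\phi$ on them. For small $c$, the functions $0$ and $a_\omega=cK^{-\beta-1/2}\sum_l\omega_l\phi_l$ give pairs in $\mathcal P(\beta,1)$, with $\psi=(-1)^ma^{(2m)}$.

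The likelihood ratio of the uniform mixture over signs to the law for $a=0$ has second moment at most
$$\cosh^K\big(Cc^2nK^{-2\beta-1}\big)\le2$$
for small $c$. The total variation distance is therefore at most $1/2$, whereas $\mathfrak A(a_\omega)-\mathfrak A(0)\asymp n^{-1/\kappa_\infty}$.

(c) Let $m=1$ and $t_i=i/n$, with Gaussian errors. The linear functional $f\mapsto f(1/2)$ is bounded on $W_1^2$ but has the usual pointwise minimax rate $n^{-\beta/(2\beta+1)}$. Thus (𝔄2), which is not imposed in [2], cannot be omitted.

For $\mathfrak A(f)=\int_0^1f(t)\cos2\pi t\,dt$, the limiting variance of the plug-in estimator is $\sigma^2/2$, in agreement with Theorem 3. The expression printed in [2, Theorem 3] gives zero here and needs this correction.

Finally, for any $m$ and any design, $\mathfrak A(f)=\int_0^1f$ with constant $a$ is the problem of estimating a normal mean. Hence the uniform rate in Theorem 2 is also optimal when $\gamma_q=1/2$.

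## 7. Iterated logarithm law for the number of evaluations

Put
$$c_m=\frac2{\log\big(1+\frac1{2m}\big)},\qquad\rho_n^*=n^{-4(\beta-m)/(4\beta+1)}.$$

**Theorem 5** *Let $m\ge1$ and $2m<\beta\le2m+1/4$.*

1. *If $c>c_m$, there are estimators with at most $c\log\log n$ evaluations, for large $n$, such that $T_n-\mathfrak A(a)=O_P(\rho_n^*)$ uniformly over $\mathcal P(\beta,L)$.*
2. *Let $0<c<c_m$ and $0<\epsilon<1-c/c_m$, and let the errors be Gaussian. For every sequence of estimators with at most $c\log\log n$ evaluations, there is a fixed pair in $\mathcal P(\beta,1)$ such that*
$$\liminf_{n\to\infty}P\big\{|T_n-\mathfrak A(a)|\le\rho_n^*\exp\big((\log n)^\epsilon\big)\big\}=0.$$

**Proof** For part 1, take $\gamma=1/\kappa_\infty$ in Lemma 1, so that $\Delta=0$ and $D_1=\theta D_0$. Choose $\theta<\theta_1<\theta_2<1$ so close to $\theta$ that
$$\frac2{\log(1/\theta_2)}<c,\qquad k-\theta_1D_0>\frac1{2\beta+1}.$$
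The second requirement can be met by part 2 of Lemma 1. Put $\Lambda_j=\theta_2^{j-1}D_0\log n$, and let $J$ be the first index with $\Lambda_J\le1$. Then $q=2J\le c\log\log n$ for large $n$. The bandwidths
$$g_j=n^{-k}e^{-\Lambda_j},\qquad h_j=n^{-k}e^{\theta_1\Lambda_j}\quad(1\le j\le J),\qquad g_{J+1}=h_J$$
satisfy (6). We have $g_1^\beta=\rho_n^*$ and $(h_Jg_{J+1})^\alpha\le e^{2\alpha}\rho_n^*$. Moreover,
$$A(h_j,g_j)=\rho_n^*e^{-(m+1/2)(\theta_1-\theta)\Lambda_j}\quad(j\le J),\qquad(h_jg_{j+1})^\alpha=\rho_n^*e^{-\alpha(\theta_2-\theta_1)\Lambda_j}\quad(j<J).$$
Since $\Lambda_{J-i}\ge\theta_2^{1-i}$, the sums of these exponential factors are bounded. Also $A(h_J,h_J)\le A(h_J,g_J)$. Thus $R_n=O(\rho_n^*)$, and Theorem 1 gives the claim because $\rho_n^*\ge n^{-1/2}$.

For part 2, extra evaluations can be ignored. We may therefore take $q_n$ to be the least even integer not smaller than $c\log\log n$. Then $\lambda_{q_n}\asymp(\log n)^{c/c_m}$, and (2) gives
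$$n^{-\gamma_{q_n}}\ge\rho_n^*\exp\big(c'(\log n)^{1-c/c_m}\big)$$
for some $c'>0$. All the conditions of Theorem 4 hold with $r_n=\rho_n^*\exp((\log n)^\epsilon)$, and the claim follows. □
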